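# Parametric Mean Shift Converges for Tame Kernels without Rank or Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric mean shift fits a linear image model by maximizing a kernel likelihood, using either reweighted least squares steps or gradient steps. The likelihood is not coercive, and for compactly supported kernels the weighted normal matrix can lose rank. We prove that both iterations nevertheless have finite length and converge to a stationary point, for every data set and every starting point. The kernel profile is assumed to be convex, non-increasing, of finite slope at the origin, and tame (for example, piecewise analytic). Singular systems are solved by the shortest update. The Gaussian, Epanechnikov, biweight, Tukey, Hampel and Andrews weights are all covered. Under a mild condition on inflection points in place of tameness, convergence is linear for almost every uncentred response vector. An example shows that the limit need not be a local maximum, contrary to the original claim.

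## 1 Introduction

A surface fitted to range or intensity data usually explains only some of the pixels. Redescending estimators handle this by giving distant observations little or no weight. This has two consequences for the optimization. The objective has unbounded level sets, so ascent alone does not confine the iterates. Also, the observations that keep a positive weight may be too few to determine the model. In this paper we show that, for the usual kernels, neither effect prevents convergence.

Singh, Arora and Ahuja [1] derived such an estimator from a kernel likelihood. They proposed a weighted least squares iteration and a gradient iteration, and their Theorems 9 and 10 state that both converge to a local maximum when the profile is convex. The proofs use two unproved facts: that the iterates are bounded, and that they have an isolated limit point. The first theorem also needs the normal matrix to remain positive definite in the limit, which, as those authors note, can fail.

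More is known about ordinary mean shift [2], whose normal matrix is a multiple of the identity and whose iterates lie in the convex hull of the data. Li, Hu and Wu [3] proved convergence when there are finitely many stationary points. Yamasaki and Tanaka [4] proved finite length for subanalytic kernels with Lipschitz gradient. For regression, the same authors [5] proved convergence of the objective values, and finite termination for the Epanechnikov kernel with invertible normal matrices. Aftab and Hartley [6] characterized the losses for which reweighting is monotone, and Peng, Kümmerle and Vidal [7] analyzed variants with graduated non-convexity. The general Łojasiewicz theory [8,9,10] gives convergence of the whole sequence, but it assumes bounded iterates and an inequality by which the gain controls the step. For reweighted least squares, the usual source of that inequality is a uniformly positive definite normal matrix.

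We prove the following for convex, non-increasing profiles of finite slope at the origin.

- **(A)** Both iterations stay in an explicit ball that does not depend on the kernel (Theorem 6).
- **(B)** If the profile is tame, both have finite length and converge to a stationary point, for all data and all starting points (Theorems 11 and 12). This is our main result. It needs no condition on rank, isolation or differentiability. The new ingredient is Lemma 8: a least squares step that is not controlled by its gain is at most half as long as the *next* step.
- **(C)** If the kernel is $C^1$, and is $C^2$ with nonzero second derivative inside its support apart from a countable closed set of nonzero points, then convergence is linear from every starting point for almost every uncentred response vector (Theorem 13).

"Stationary point" cannot be replaced by "local maximum" in (B), as Example 15 shows. We do not settle convergence for arbitrary convex profiles.

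Section 2 sets up the problem and Section 3 contains the proofs. Section 4 gives two exact examples. Section 5 applies the results to standard kernels and to global maximization.

## 2 Linear Regression with Kernel Weights

Given $(x_i,y_i)\in\mathbb R^m\times\mathbb R$ and $w_i>0$ for $i=1,\dots,n$, we seek to maximize

$$f(\Theta)=\sum_{i=1}^n w_iK(r_i(\Theta)),\qquad r_i(\Theta)=y_i-x_i^T\Theta,\qquad K(r)=\kappa(r^2).\tag{1}$$

Up to a constant factor, the likelihood of [1] is the case $x_i=(g(\mathbf t_i)-\bar g)/h_Y$, $y_i=(Y_i-\bar Y)/h_Y$. Without the centring, (1) is ordinary M-regression at a fixed scale. Terms with $x_i=0$ are constant and we discard them. The remaining $x_i$ need not span $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Admissible Profile)** *A profile $\kappa:[0,\infty)\to\mathbb R$ is admissible if it is convex, non-increasing and non-constant, and has a finite right derivative at $0$. Its weight function is a fixed even function $\omega$ with $\omega(r)\in-2\partial\kappa(r^2)$ and $\omega(0)=-2\kappa'(0+)$. Its rejection point is $a=\sup\{r:\omega(r)>0\}\in(0,\infty]$.*

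Thus $\omega$ is bounded, non-negative and non-increasing in $|r|$, and $K(r)=K(0)-\int_0^{|r|}t\,\omega(t)\,dt$. (The profile in [1] is a function of $-r^2$ and is therefore non-decreasing.)

**Definition 2 (Tame Profile)** *A profile is tame if its restriction to each bounded interval is definable in an o-minimal expansion of the real field [11]. It is piecewise analytic if each $[0,T]$ is a finite union of closed intervals, on each of which $\kappa$ agrees with a function analytic in a neighborhood of that interval.*

Piecewise analytic profiles are tame.

**Definition 3 (Parametric Mean Shift)** *At a point $\Theta$, put*

$$v_i=w_i\omega(r_i),\qquad A=\sum_i v_ix_ix_i^T,\qquad b=\sum_i v_ir_ix_i .$$

*Call the index $i$ active if $v_i>0$. The next iterate is $\Theta^+=\Theta+\Delta$, where*

$$\text{(W)}\quad \Delta=A^\dagger b,\qquad\text{or}\qquad \text{(G)}\quad \Delta=\frac{|b|^2}{b^TAb}\,b .$$

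*Here $A^\dagger$ is the pseudoinverse, and $\Delta=0$ if $b=0$.*

Both rules are well defined because $b\in\operatorname{range}A$. Rule (W) is the shortest step to a minimizer of $\sum_i v_ir_i(\cdot)^2$. For invertible $A$ it is the iteration of [1, Theorem 9]. Rule (G) is steepest descent with exact line search on the same quadratic, as in [1, Theorem 10].

Along a trajectory we write $A_j,b_j,\Delta_j$ for these quantities at $\Theta_j$. We also put $f_j=f(\Theta_j)$ and call $\gamma_j=f_{j+1}-f_j$ the *gain*.

Let $L=\omega(0)\sum_iw_i|x_i|^2$, so that $\|A\|\le L$. By convexity of $\kappa$,

$$D(r,s):=K(s)-K(r)+\tfrac12\omega(r)(s^2-r^2)\ge0 .$$

Expanding the squares gives, for every $u\in\mathbb R^m$,

$$f(\Theta+u)-f(\Theta)=b^Tu-\tfrac12u^TAu+\sum_iw_iD(r_i,r_i-x_i^Tu)\ \ge\ b^Tu-\tfrac L2|u|^2.\tag{2}$$

Hence $b$ is a Fréchet subgradient of $f$ at $\Theta$. We call a point *stationary* if $0$ is a Fréchet subgradient there. For differentiable $K$ this means $\nabla f=0$.

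**Lemma 4 (Ascent)** *For an admissible profile and either rule,*

$$\gamma_j\ \ge\ \tfrac12\Delta_j^TA_j\Delta_j=\tfrac12b_j^T\Delta_j\ \ge\ \frac{|b_j|^2}{2L}.\tag{3}$$

*The values $f_j$ increase to a finite limit $f^*$, and every limit point of $\{\Theta_j\}$ is stationary.*

*Proof.* Both rules satisfy $\Delta^TA\Delta=b^T\Delta\ge|b|^2/L$, so (2) gives (3). Since $f\le K(0)\sum_iw_i$, the values converge and $b_j\to0$. Passing to the limit in (2) along a subsequence $\Theta_j\to\Theta^*$ gives $f(\Theta^*+u)\ge f(\Theta^*)-L|u|^2/2$. □

## 3 Convergence of Parametric Mean Shift

### 3.1 Boundedness of the Iterates

For each index set $B$ such that $\{x_i\}_{i\in B}$ is linearly independent, let $z_B$ be the shortest solution of $x_i^Tz=y_i$, $i\in B$. Put $M=\max_B|z_B|$. Taking singletons shows that $|y_i|\le M|x_i|$. We need the following theorem of Ben-Tal and Teboulle [12], applied to the active rows within their span.

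**Theorem 5 (Weighted Fits)** *For any weights $v_i\ge0$, the shortest minimizer of $\sum_iv_ir_i(\cdot)^2$ lies in the convex hull of the points $z_B$. Its norm is therefore at most $M$.*

This bounds (W) when $A$ is invertible. In general the situation resembles that of successive projections onto finitely many hyperplanes. Such sequences are bounded by results of Aharoni, Duchet and Wajnryb [13], Bárány, Goodman and Pollack [14], and Meshulam [15]; see [16,17] for recent extensions. Rule (G), however, extrapolates an average of projections by a factor that can be arbitrarily large. We handle both rules with one Lyapunov function. In the spirit of those works, it is built dimension by dimension.

Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\{x_i\}$, including $\{0\}$. Let $P_E$ and $Q_E$ be the orthogonal projections onto $E$ and $E^\perp$. Put

$$\sigma=\min\{|Q_Ex_i|/|x_i| : E\in\mathcal E,\ x_i\notin E\}\in(0,1],\qquad R=(4/\sigma)^mM.$$

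**Theorem 6 (Boundedness)** *Any sequence of steps (W) or (G), with arbitrary weights $v_i\ge0$ at each step, satisfies $|\Theta_j|^2\le|\Theta_0|^2+R^2$.*

*Proof.* Define $c_0=0$ and $c_{\ell+1}=c_\ell+\sigma^{-2}(3M+2\sqrt{c_\ell})^2$. Then $M+\sqrt{c_{\ell+1}}\le(4/\sigma)(M+\sqrt{c_\ell})$, so $c_m\le R^2$. The continuous function

$$V(\Theta)=\max_{E\in\mathcal E}\big(|Q_E\Theta|^2+c_{\dim E}\big)$$

satisfies $|\Theta|^2\le V(\Theta)\le|\Theta|^2+R^2$. It suffices to show that no step increases $V$.

Consider a nonzero step (G), written $\Delta=kb$. Let $z$ be the minimizer from Theorem 5 and let $u=z-\Theta$. Then $b=Au$ and $k=u^TA^2u/u^TA^3u$. The Cauchy–Schwarz inequality $(u^TA^2u)^2\le(u^TAu)(u^TA^3u)$ gives $|\Delta|^2\le u^T\Delta$, that is, $\Delta^T\Theta^+\le\Delta^Tz$. Hence

$$|\Theta^+|^2-|\Theta|^2=2\Delta^T\Theta^+-|\Delta|^2\le-|\Delta|\,(|\Delta|-2M).\tag{4}$$

Let $E$ attain the maximum in $V(\Theta^+)$ and let $\ell=\dim E$. If $|\Delta|\ge2M+\sqrt{c_\ell}$, then (4) gives

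$$V(\Theta^+)\le|\Theta^+|^2+c_\ell\le|\Theta|^2\le V(\Theta).$$

Suppose instead that $|\Delta|<2M+\sqrt{c_\ell}$, and put $p=Q_E\Theta^+$. Comparing $E$ with $\{0\}$ in the maximum gives $|P_E\Theta^+|^2\le c_\ell$. For $x_i\notin E$, comparing $E$ with $E+\mathbb Rx_i$ gives $(x_i^Tp)^2/|Q_Ex_i|^2\ge c_{\ell+1}-c_\ell$. Thus

$$|x_i^Tp|\ge(3M+2\sqrt{c_\ell})\,|x_i| .$$

On the other hand,

$$|r_i(\Theta)+x_i^Tp|=|y_i-x_i^TP_E\Theta^++x_i^T\Delta|\le(3M+2\sqrt{c_\ell})\,|x_i| .$$

Therefore $r_i(\Theta)\,x_i^Tp\le0$. This also holds for $x_i\in E$, since then $x_i^Tp=0$. Summing with weights $v_i$ gives $p^Tb\le0$, so $p^T\Delta\le0$. Consequently $|Q_E\Theta|^2=|p-Q_E\Delta|^2\ge|p|^2$, and again $V(\Theta)\ge V(\Theta^+)$.

Finally, consider a step (W). Freeze the weights and repeat (G) from $\Theta$. This is steepest descent for a quadratic that is strongly convex on $\Theta+\operatorname{range}A$, so it converges to $\Theta+A^\dagger b$. By continuity of $V$, the step (W) does not increase $V$ either. □

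### 3.2 Least Squares Steps with Vanishing Weights

When $A$ has small positive eigenvalues, (3) says little about $|\Delta|$. We will instead test the normal equations against a carefully chosen direction.

Let $X$ be the matrix with rows $x_i^T$. For a step (W), write $d=X\Delta$ and $r^+=r-d$. The normal equations $\sum_iv_ir_i^+x_i=0$ say that

$$\sum_iv_ir_i^+e_i=0\qquad\text{for every }e\in\operatorname{range}X.\tag{5}$$

A nonzero vector of a subspace of $\mathbb R^n$ is *elementary* if its support is minimal. There are finitely many elementary vectors up to scaling. By Rockafellar [18], every vector $d$ of the subspace is a sum of at most $n$ elementary vectors $e^k$ such that $e^k_id_i>0$ whenever $e_i^k\ne0$.

**Lemma 7** *There is $\tau>0$, depending only on $X$, with the following property. For every nonzero step (W) there is $e\in\operatorname{range}X$ whose support $I$ contains an active index and which satisfies*

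$$e_id_i>0,\qquad \tau\le|e_i|\le1,\qquad |d_i|\ge\tau|\Delta|\qquad\text{for all } i\in I.$$

*Proof.* Decompose $d=\sum_ke^k$ in $\operatorname{range}X$ as above, and put $u^k=X^\dagger e^k$. Since $\Delta$ lies in the span of the $x_i$, we have $\Delta=\sum_ku^k$.

Let $\Pi$ be the orthogonal projection onto the span of the active $x_i$. Then $\Pi\Delta=\Delta$, so $|\Pi u^k|\ge|\Delta|/n$ for some $k$. For this $k$ we have $|u^k|\ge|\Delta|/n$. Also $e^k$ is nonzero at an active index, since otherwise $\Pi u^k=0$.

As there are finitely many elementary directions, there is $\tau_0>0$ such that every nonzero entry of every elementary vector $e$ has modulus at least $\tau_0\max(\|e\|_\infty,|X^\dagger e|)$. The sign condition gives $|d_i|\ge|e_i^k|$. Now take $e=e^k/\|e^k\|_\infty$ and $\tau=\tau_0/n$. □

**Lemma 8 (Comparison of Consecutive Steps)** *Fix the data, an admissible profile and $\rho>0$. The following hold for all trajectories of (W) with $|\Theta_0|\le\rho$, with constants independent of the trajectory.*

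*(a) For each $s>0$ there is $\gamma(s)>0$ such that $|\Delta_j|\ge s$ implies $\gamma_j\ge\gamma(s)$. In particular, $\Delta_j\to0$.*

*(b) If the profile is tame, there is $C$ such that, for all $j$,*

$$|\Delta_j|\le C\sqrt{\gamma_j}+\tfrac12|\Delta_{j+1}|.\tag{6}$$

*Proof.* By Theorem 6, all residuals lie in a fixed bounded interval. Suppose first that the positive values of $\omega$ on this interval are bounded away from zero. The step lies in the span of the active $x_i$, and there are finitely many possible active sets. Hence $\Delta^TA\Delta\ge c|\Delta|^2$ for a fixed $c>0$, and both claims follow from (3).

Otherwise, monotonicity of $\omega$ forces $a<\infty$, $\omega(t)\to0$ as $t\uparrow a$, and $\omega=0$ on $[a,\infty)$. We assume this from now on. Fix a nonzero step $\Delta=\Delta_j$, and take $e$ and $I$ from Lemma 7.

(a) By (5), some active $i\in I$ has $r_i^+e_i\ge0$. Since $d_i$ has the sign of $e_i$, we get $|r_i|=|r_i^+|+|d_i|$. Since $i$ is active, $|r_i|<a$. Keeping only the $i$-th term of the gain in (2),

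$$\begin{aligned}
\gamma_j/w_i&\ge\tfrac12\omega(r_i)d_i^2+D(r_i,r_i^+)\\
&=\int_{|r_i^+|}^{|r_i|}\Big[(t-|r_i^+|)\,\omega(r_i)+t\big(\omega(t)-\omega(r_i)\big)\Big]dt\\
&\ge\int_{|r_i^+|}^{|r_i|}(t-|r_i^+|)\,\omega(t)\,dt\ \ge\ \frac{d_i^2}{8}\,\omega\Big(a-\frac{|d_i|}2\Big).
\end{aligned}$$

The last inequality uses only the first half of the interval of integration. The final expression is positive and non-decreasing in $|d_i|\in(0,a)$, and $|d_i|\ge\tau|\Delta|$. This proves (a).

(b) Put $\Lambda=\sum_i|x_i|$ and $N=8\Lambda/(a\tau^2)$. By the monotonicity theorem for o-minimal structures [11], $\log\omega$ is $C^1$ on an open interval ending at $a$, and its derivative has a limit in $[-\infty,0]$ at $a$. The limit is $-\infty$, because $\log\omega(t)\to-\infty$. So there is $\eta\in(0,a/2]$ such that

$$\omega(t')\le \exp(-N(t'-t))\,\omega(t)\qquad\text{for } a-\eta\le t\le t'.\tag{7}$$

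For $t'\ge a$ this holds because the left side vanishes.

All steps have bounded length. By (a), therefore, $|\Delta|\le C\sqrt{\gamma_j}$ holds for all steps longer than any fixed threshold, with $C$ depending on the threshold. We may thus assume $|d_i|\le\min(\eta/2,1/N)$ for every $i$.

If some $i\in I$ has $|r_i|\le a-\eta/2$, then (3) gives

$$\gamma_j\ge\tfrac12w_i\,\omega(a-\eta/2)\,\tau^2|\Delta|^2,$$

and (6) follows.

In the remaining case, for every $i\in I$, the residuals $r_i$ and $r_i^+$ have the same sign, and both have modulus at least $a-\eta\ge a/2$. Let $v^+$ be the weights at $\Theta_{j+1}$ and let $d^+=X\Delta_{j+1}$. Apply (5) to steps $j$ and $j+1$ with the same vector $e$, and subtract:

$$\sum_{i\in I}(v_i^+-v_i)\,r_i^+e_i=\sum_{i\in I}v_i^+d_i^+e_i.\tag{8}$$

Every term on the left is non-negative. Indeed, if $r_i^+e_i>0$, then $|r_i^+|=|r_i|-|d_i|$, so $v_i^+\ge v_i$. If $r_i^+e_i<0$, then $|r_i^+|=|r_i|+|d_i|$, so $v_i^+\le v_i$.

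Let $\mu=\max_{i\in I}\max(v_i,v_i^+)$, which is positive because $I$ contains an active index. At an index $i$ attaining $\mu$, inequality (7) and $N|d_i|\le1$ give

$$|v_i^+-v_i|\ge\mu\big(1-\exp(-N|d_i|)\big)\ge\tfrac12\mu N\tau|\Delta_j| .$$

The left side of (8) is therefore at least $\tfrac14\mu Na\tau^2|\Delta_j|=2\mu\Lambda|\Delta_j|$. The right side is at most $\mu\Lambda|\Delta_{j+1}|$. Cancelling $\mu\Lambda$ gives $|\Delta_j|\le\frac12|\Delta_{j+1}|$. □

The cancellation of $\mu$ in the last line is what makes a lower bound on the weights unnecessary.

### 3.3 Estimation with Tame Profiles

We use Kurdyka's inequality [19] in the nonsmooth form of Bolte, Daniilidis, Lewis and Shiota [20]. Call $\varphi:[0,\varepsilon]\to[0,\infty)$ a *gauge* if it is continuous, concave and increasing, is $C^1$ on $(0,\varepsilon)$, and has $\varphi(0)=0$.

**Theorem 9 (Kurdyka–Łojasiewicz Inequality)** *Let $F:\mathbb R^m\to\mathbb R$ be continuous and definable in an o-minimal structure. For every bounded set $U$ and every $c\in\mathbb R$ there is a gauge $\varphi$ such that*

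$$\varphi'(|F(\Theta)-c|)\,|b|\ge1$$

*whenever $\Theta\in U$, $0<|F(\Theta)-c|<\varepsilon$, and $b$ is a Fréchet subgradient of $F$ at $\Theta$. If $F$ is globally subanalytic, one may take $\varphi(s)=Cs^{1-\alpha}$ with $\alpha\in[\frac12,1)$.*

This applies to $f$ for every tame profile. Indeed, continuing $\kappa$ affinely beyond a large point makes $f$ definable without changing it near $U$. For piecewise analytic profiles the resulting function is globally subanalytic.

The next lemma is the standard summation argument [8,9]. Write $\delta_j=f^*-f_j$.

**Lemma 10** *Suppose a gauge satisfies $\varphi'(\delta_j)|b_j|\ge1$ for all large $j$ with $\delta_j>0$. Then, for all large $j$,*

$$\sum_{k\ge j}\sqrt{\gamma_k}\le\sqrt{2L}\,\varphi(\delta_j).$$

*For rule (G), also $\sum_{k\ge j}|\Delta_k|\le2\varphi(\delta_j)$.*

*Proof.* If $\delta_k=0$, then $\gamma_k=0$ and $\Delta_k=0$ by (3). Otherwise, concavity gives

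$$\varphi(\delta_k)-\varphi(\delta_{k+1})\ge\varphi'(\delta_k)\gamma_k\ge\gamma_k/|b_k| .$$

By (3), the right side is at least $\sqrt{\gamma_k/(2L)}$. For (G) it is also at least $|\Delta_k|/2$, since $b_k^T\Delta_k=|b_k||\Delta_k|$. Now sum over $k$. □

**Theorem 11 (Convergence of the Weighted Least Squares Iteration)** *Let the profile be admissible and tame. For any data and any $\Theta_0$, the iteration (W) satisfies*

$$\sum_j|\Theta_{j+1}-\Theta_j|<\infty$$

*and converges to a stationary point $\Theta^*$ of $f$. For fixed data and profile, the length is bounded uniformly over any bounded set of starting points.*

*If the profile is piecewise analytic, let $\alpha$ be an exponent from Theorem 9 at the level $f^*$, on a ball containing the iterates. Then $|\Theta_j-\Theta^*|=O(q^j)$ for some $q<1$ if $\alpha=\frac12$, and $|\Theta_j-\Theta^*|=O(j^{-(1-\alpha)/(2\alpha-1)})$ otherwise.*

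*Proof.* Let $|\Theta_0|\le\rho$. By Theorem 6, the iterates lie in the closed ball $U$ of radius $(\rho^2+R^2)^{1/2}$. Theorem 9 with $c=f^*$ supplies the hypothesis of Lemma 10. Summing (6) from $j$ to $J$ gives

$$\sum_{k=j}^J|\Delta_k|\le2C\sum_{k=j}^J\sqrt{\gamma_k}+|\Delta_{J+1}|.\tag{9}$$

Let $J\to\infty$ and use Lemmas 8(a) and 10. For large $j$ we obtain

$$\sum_{k\ge j}|\Delta_k|\le2C\sqrt{2L}\,\varphi(\delta_j).\tag{10}$$

So the sequence has finite length and converges. Its limit is stationary by Lemma 4.

The rates follow in the usual way [21]. With $\varphi(s)$ a multiple of $s^{1-\alpha}$, inequality (3) gives $\delta_j-\delta_{j+1}\ge c'\delta_j^{2\alpha}$ for some $c'>0$ and all large $j$. If $\alpha=\frac12$, then $\delta_j$ decays geometrically. If $\alpha>\frac12$ and the sequence does not terminate, convexity of $s^{1-2\alpha}$ gives $\delta_{j+1}^{1-2\alpha}-\delta_j^{1-2\alpha}\ge(2\alpha-1)c'$. Hence $\delta_j=O(j^{-1/(2\alpha-1)})$. In both cases, apply (10).

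For uniformity, by (9) it suffices to bound $\sum_j\sqrt{\gamma_j}$ independently of $\Theta_0$. Cover the compact set $f(U)$ by finitely many intervals $(c-\varepsilon_c,c+\varepsilon_c)$ from Theorem 9, with gauges $\varphi_c$. Consider the steps of positive gain. Each of the points $c$ and $c\pm\varepsilon_c$ belongs to $[f_j,f_{j+1}]$ for at most two of them. These steps contribute a bounded amount, since $f$ is bounded on $U$.

For every other step, $[f_j,f_{j+1}]$ lies in one of the covering intervals, on one side of its centre $c$. Put

$$\beta_j=\big|\varphi_c(|f_{j+1}-c|)-\varphi_c(|f_j-c|)\big| .$$

Since $f_j$ is monotone, $\sum_j\beta_j\le2\sum_c\varphi_c(\varepsilon_c)$. Below $c$, the argument of Lemma 10 gives $\sqrt{\gamma_j}\le\sqrt{2L}\,\beta_j$. Above $c$, concavity and Theorem 9 at $\Theta_{j+1}$ give $\gamma_j\le\beta_j|b_{j+1}|\le\beta_j\sqrt{2L\gamma_{j+1}}$. Hence

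$$\sqrt{\gamma_j}\le\tfrac12\sqrt{2L}\,\beta_j+\tfrac12\sqrt{\gamma_{j+1}} .$$

Sum over $j$ and absorb the last term into $\sum_j\sqrt{\gamma_j}$, which is already known to be finite. □

**Theorem 12 (Convergence of the Gradient Iteration)** *Let the profile be admissible and tame. For any data and any $\Theta_0$, the iteration (G) has finite length and converges to a stationary point. For piecewise analytic profiles, the rates of Theorem 11 hold.*

*Proof.* Theorems 6 and 9 and Lemma 10 give $\sum_{k\ge j}|\Delta_k|\le2\varphi(\delta_j)$ for large $j$. Use this in place of (10). □

### 3.4 Estimation with Generic Responses

For generic responses, Sard's theorem can take the place of tameness, and it gives a linear rate. Put $\psi(r)=r\omega(r)$.

**Theorem 13 (Linear Convergence)** *Let the profile be admissible and let $K$ be $C^1$. Suppose there is a countable, relatively closed set $Z\subset(-a,a)$, with $0\notin Z$, such that $\psi$ is $C^1$ and $\psi'\ne0$ on $(-a,a)\setminus Z$. Fix the $x_i$ and $w_i$. Then for Lebesgue-almost every $y\in\mathbb R^n$ the following holds. From every starting point, each of (W) and (G) converges to a stationary point $\Theta^*$, and $|\Theta_j-\Theta^*|=O(q^j)$ for some $q<1$.*

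*Proof.* Here $b=\nabla f$, and $\psi(r)=0$ for $|r|\ge a$. At a stationary point $\Theta^*$, put

$$S=\{i:|r_i|<a\},\qquad J=\{i:|r_i|=a\},\qquad E=\operatorname{span}\{x_i\}_{i\in S},\qquad E'=\operatorname{span}\{x_i\}_{i\in S\cup J}.$$

We first show that, for almost every $y$, every stationary point has three properties:

1. $r_i\notin Z$ for $i\in S$.
2. The vectors $x_i$, $i\in J$, are linearly independent modulo $E$.
3. The matrix $H=\sum_{i\in S}w_i\psi'(r_i)x_ix_i^T$ is nonsingular on $E$.

These are vacuous if $S\cup J$ is empty. Otherwise, fix $S$, $J$ and the values $r_i=\pm a$ on $J$. For each $i\in S$, fix the cell $C_i$ containing $r_i$, which is either a point of $Z$ or a component of $(-a,a)\setminus Z$. There are countably many such choices. Let $\chi_i$ be the inverse of $\psi|_{C_i}$, and let

$$\mathcal P=\Big\{p\in\prod_{i\in S}\psi(C_i):\ \sum_{i\in S}w_ip_ix_i=0\Big\}.$$

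If nonempty, $\mathcal P$ is relatively open in an affine subspace of dimension at most $|S|-\dim E$. The dimension is strictly smaller if some $C_i$ is a point, because $p_i$ is then a nonzero constant.

Define a $C^1$ map $\Gamma:\mathcal P\times E'\to\mathbb R^{S\cup J}$ by

$$\Gamma_i(p,\theta)=\chi_i(p_i)+x_i^T\theta\quad(i\in S),\qquad \Gamma_i(p,\theta)=\pm a+x_i^T\theta\quad(i\in J).$$

A stationary point of the chosen type gives $y_{S\cup J}=\Gamma(p,P_{E'}\Theta^*)$ with $p_i=\psi(r_i)$. The domain of $\Gamma$ has dimension at most $|S|+|J|$, with equality only if properties 1 and 2 hold. By Sard's theorem, for almost every $y$ and all of the countably many choices, $D\Gamma$ is onto at every preimage of $y_{S\cup J}$. For such $y$, properties 1 and 2 hold and $D\Gamma$ is invertible at these preimages.

Now suppose $H\theta=0$ with $\theta\in E$. By property 2 there is $\theta'\in E'$ with $P_E\theta'=\theta$ and $x_i^T\theta'=0$ for $i\in J$. The vector $p'_i=-\psi'(r_i)x_i^T\theta$ is tangent to $\mathcal P$, and $D\Gamma(p',\theta')=0$. Hence $\theta=0$, which proves property 3.

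Fix such a $y$. Near a stationary point, write $f=f_S+f_J+\text{const}$, splitting the sum (1) by index. The function $f_S$ is $C^2$, depends only on $P_E\Theta$, and has a nondegenerate critical point on $E$. Hence $f_S(\Theta^*)-f_S(\Theta)\le C|\nabla f_S(\Theta)|^2$ near $\Theta^*$.

Also $f_J(\Theta)\ge f_J(\Theta^*)$, since $K$ attains its minimum at $a$ when $a<\infty$. By property 2, $\nabla f_S$ and $\nabla f_J$ lie in fixed complementary subspaces of $E'$, so $|\nabla f_S|\le C|\nabla f|$. Together these give

$$f(\Theta^*)-f(\Theta)\le C|\nabla f(\Theta)|^2\qquad\text{near }\Theta^*,$$

with a new constant $C$.

By Theorem 6 and Lemma 4, the limit points of a trajectory form a compact set of stationary points at level $f^*$. A finite cover gives $\delta_j\le C|b_j|^2$ for large $j$. By (3), $\delta_j$ decays geometrically, and Lemma 10 applies with a multiple of $\sqrt s$ as gauge. This proves the theorem for (G).

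For (W) it remains to show that $|\Delta_j|^2=O(\gamma_j)$. If this fails, choose a subsequence along which $|\Delta_j|^2/\gamma_j\to\infty$ and $\Theta_j\to\Theta^*$. Along it, eventually all active indices lie in $S\cup J$, and the weights on $S$ are bounded below.

If some $i\in J$ were active, property 2 and the normal equations would force $r_i^+=0$. This is impossible for large $j$, since $|r_i|\to a$ and $\Delta_j\to0$ by Lemma 8(a). So the active set is $S$, the step lies in $E$, and $A_j$ is uniformly positive definite on $E$. By (3), the ratio $|\Delta_j|^2/\gamma_j$ is then bounded, a contradiction. □

Theorem 13 applies with probability one when $y$ has a density on $\mathbb R^n$. Centred responses lie in a hyperplane, and we do not claim this theorem for them. Theorems 6, 11 and 12 hold with or without centring.

## 4 Examples

Both examples have equal weights $w_i=1/n$ and data symmetric under $(x,y)\mapsto(-x,-y)$. The data are therefore centred, as in [1].

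**Example 14 (Loss of rank in the limit)** Take $m=2$, $K(r)=(1-r^2)_+^3$, and the six observations

$$\pm((1,0),0),\qquad \pm((1,1),1),\qquad \pm((1,-1),1).$$

At $\Theta=(u,0)$ with $0<u<1$,

$$A=\tfrac13\operatorname{diag}\big(\omega(u)+2\omega(1-u),\ 2\omega(1-u)\big).$$

Both rules give $\Theta^+=(u^+,0)$, where

$$u^+=\frac{2\omega(1-u)}{\omega(u)+2\omega(1-u)}=8u^2+O(u^3).$$

For small $u_0>0$, the iterates tend to the origin and every $A_j$ is invertible, but $\lim A_j$ is singular. So the degeneracy treated in Lemma 8 occurs for Tukey's weights even with a design of full rank.

**Example 15 (The limit need not be a local maximum)** Take $m=1$, $K(r)=(1-r^2)_+^2$, and the four observations $\pm(1,0)$, $\pm(1,1)$. Then $f(\Theta)=\frac12[K(\Theta)+K(1-\Theta)]$.

From every $\Theta_0\in(-1,0)$, both rules move to $0$ in one step and stay there, with $A_j$ a positive constant for $j\ge1$. However,

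$$f(\Theta)-f(0)=\Theta^2(1-\Theta)^2>0\qquad\text{for }0<\Theta<1 .$$

The local maximum assertion of [1, Theorems 9 and 10] therefore fails on an open set of starting points, for a $C^1$ kernel. Huang, Fu and Sidiropoulos [22] observed a similar effect for Epanechnikov mean shift.

## 5 Applications

Table 1 lists common weight functions. Each comes from an admissible, piecewise analytic profile. In the first six rows, $\psi$ is also continuous, and it is smooth on $(-a,a)$ with finitely many critical points, none at the origin.

**Table 1.** Weight functions, up to scaling, and the convergence theorems that cover them.

| Estimator | $\omega(r)$ for $r\ge0$ | Theorems |
|---|---|---|
| Gaussian kernel (Welsch) | $\exp(-r^2/2)$ | 11, 12, 13 |
| Cauchy | $(1+r^2)^{-1}$ | 11, 12, 13 |
| Geman–McClure | $(1+r^2)^{-2}$ | 11, 12, 13 |
| Biweight kernel | $(1-r^2)_+$ | 11, 12, 13 |
| Tukey | $(1-r^2)_+^2$ | 11, 12, 13 |
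| Andrews | $(\sin r)/r$ on $[0,\pi]$, then $0$ | 11, 12, 13 |
| Epanechnikov kernel | $1$ on $[0,1)$, then $0$ | 11, 12 |
| Huber, Hampel | $\psi(r)/r$, with their piecewise linear $\psi$ | 11, 12 |

Singh et al. suggest repeated starts for global maximization. Our estimates show that an extra trial point at each step gives a single sequence that converges to a global maximizer. This is an exhaustive search, and we make no claim about its efficiency.

**Corollary 16 (Global Maximization)** *Let the profile be admissible and tame, and let $\{z_j\}$ be dense in the ball $|z|\le M$. At step $j$, compute $\Theta_j^+$ by (W) or by (G), using the same rule throughout. Set $\Theta_{j+1}=z_j$ if $f(z_j)\ge f(\Theta_j^+)+1/(j+1)$, and $\Theta_{j+1}=\Theta_j^+$ otherwise. For any data and any $\Theta_0$, this sequence has finite length and converges to a global maximizer of $f$.*

*Proof.* By (2) and Theorem 5, for every $\Theta$ there is a point $z$ with $|z|\le M$ and $f(z)\ge f(\Theta)$. So $f$ attains its supremum in this ball.

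Theorem 6, applied between accepted trials, shows that the sequence is bounded. The values $f_j$ increase to some $f^*$, and $\delta_j-\delta_{j+1}\ge|b_j|^2/(2L)$.

We claim that $j\delta_j\to0$, and may assume that all $\delta_j>0$. Theorem 9 and $\varphi'(s)\le\varphi(s)/s$ give $|b_j|\ge\delta_j/\varphi(\delta_j)$ for large $j$. Hence

$$\frac1{\delta_{j+1}}-\frac1{\delta_j}\ge\frac{\delta_j-\delta_{j+1}}{\delta_j^2}\ge\frac1{2L\varphi(\delta_j)^2}\to\infty,$$

which proves the claim.

An accepted trial requires $\delta_j\ge1/(j+1)$, so only finitely many trials are accepted. Theorem 11 or 12 now gives finite length. Finally, $f(z_j)<f^*+1/(j+1)$ for all large $j$. By density and continuity, $f^*=\max f$. □

## 6 Conclusions

For admissible tame profiles, both parametric mean shift iterations converge to a stationary point with finite length, on every data set and from every starting point. Boundedness follows from the geometry of the data alone. Loss of rank does not prevent convergence, because a least squares step that is not controlled by its gain must be followed by one at least twice as long. Under the hypotheses of Theorem 13, the rate is linear for almost every uncentred response vector. The limit can fail to be a local maximum. We have not treated profiles with infinite slope at the origin, or convergence on all data for profiles that are not tame.
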